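# A Fraction More Than Wilks: Exact and Worst-Case Distributions of the Profile Likelihood Ratio in Effective Field Theory Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

**We study the profile likelihood ratio (PLR) in Gaussian fits of $p$ Wilson coefficients with arbitrary linear, quadratic and interference terms. For every $p$ we determine the exponent of the heaviest possible tail. It is that of a $\chi^2$-distribution with a fractional number of degrees of freedom: $5/3$ for one coefficient, $29/12$ for two, and $p+1/4$ for three or more. Hence no constant trials factor repairs Wilks' theorem, but less than one extra degree of freedom does, up to a constant depending only on $p$. We also give the exact distribution whenever the second-order terms share one shape. For a single coefficient with linear and quadratic terms, this replaces the known numerical algorithm by one explicit integral.**

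## 1 Introduction

Cross sections predicted by an effective field theory (EFT) are usually quadratic in the Wilson coefficients. Confidence regions for $p$ coefficients are often built by comparing the PLR with a $\chi^2_p$-distribution, as Wilks' theorem suggests.

Bernlochner, Fry, Menary and Persson [1] showed that this calibration can fail. They found the correct distribution for up to two coefficients, each purely linear or purely quadratic, without interference between them. For one coefficient with both terms and several bins, they gave an algorithm that nests a root search inside an integral, and they observed under-coverage. They asked for an analytic solution of that case, and for results with interference terms and any number of coefficients.

In this paper we

1. reduce the worst possible under-coverage to a question about the volume of a surface inside a thin spherical shell;
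2. solve the "linear plus quadratic" case explicitly, together with a family of models with arbitrary $p$;
3. determine the sharp worst-case tail exponent for every $p$, with no restriction on the quadratic model or the true coefficients.

### 1.1 Background

Likelihood ratios at boundaries and singularities were studied by Chernoff [2], Self and Liang [3] and Drton [4]. See [5] for a recent extension, and [6] for an account of recent work on bounded parameters. These results describe the model by cones, whereas a mixed EFT model can be curved on the scale of the noise. Recent ATLAS analyses check such fits with pseudo-experiments [7, 8], and [7] calls for analytic approximations.

Curved models are treated in nonlinear regression by approximations and bounds that require control of the curvature [9, 10, 11]. No such control holds uniformly over EFT fits. Tube arguments in the tradition of Hotelling [12], combined with covering bounds for polynomial images [13, 14], give a uniform tail bound with $p+1$ degrees of freedom. Theorem 1 replaces $p+1$ by the optimal value. Its proof involves sublevel sets of quartics, whose local theory is classical [15, 16]. The additional difficulty is that the family of models is not compact, and that volume is measured in data space.

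### 1.2 Overview of the model and main result

The data are Gaussian with known covariance $\Sigma$ and mean $\mu(c)$, a polynomial of degree at most two in $c\in\mathbb R^p$. Put $k(c)=\Sigma^{-1/2}(\mu(c)-\mu(c_{\rm true}))$. At the true hypothesis the PLR is

$$q=|z|^2-\inf_c|z-k(c)|^2=\sup_c\big(2z\cdot k(c)-|k(c)|^2\big),\tag{1}$$

where $z$ is a standard normal vector.

Accordingly, a **model** is any polynomial map on $\mathbb R^p$ of degree at most two that has a zero. Its image spans at most $d=p(p+3)/2$ dimensions, so we take the target to be $\mathbb R^d$. Define

$$P_p(t)=\sup_{\text{models }k}\ \mathbb P(q>t).$$

Thus $1-P_p(t)$ is the worst coverage of the threshold $t$ over all fits and all true coefficients.

**Theorem 1.** *Let*

$$\nu_1=\tfrac53,\qquad \nu_2=\tfrac{29}{12},\qquad \nu_p=p+\tfrac14\quad(p\ge3).$$

*For every $p\ge1$ and $\nu>\nu_p$ there are positive constants $a_p$ and $C_{p,\nu}$ such that*

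$$a_p\,\mathbb P(\chi^2_{\nu_p}>t)\ \le\ P_p(t)\ \le\ C_{p,\nu}\,\mathbb P(\chi^2_\nu>t)\qquad\text{for all }t\ge0.$$

*For $p=1$ the upper bound also holds with $\nu=\nu_1$.*

Requiring positive cross sections does not change $P_p$. To see this, append a component $\eta|c|^2$ to a model with $c_{\rm true}=0$, and add large multiples of it to the other components. This invertible change of bins can be absorbed into $\Sigma$, and adding constants then makes every prediction positive. As $\eta\to0$, Fatou's lemma shows that no tail probability is lost.

We write $\mathcal H^p$ for $p$-dimensional Hausdorff measure and $|E|$ for Lebesgue measure. The space of polynomials of degree at most $j$ is $\mathcal P_j$, and $\|\cdot\|$ is the supremum norm on the unit ball. The symbol $\lesssim$ hides a constant independent of the model and the scale. Four auxiliary lemmas, A1–A4, are proved in the appendix.

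## 2 What controls the under-coverage?

For a model $m$ and $0<\varepsilon\le1$, let

$$M_\varepsilon=\{x\in m(\mathbb R^p):\big||x|^2-1\big|\le\varepsilon\},\qquad V_p(\varepsilon)=\sup_m\mathcal H^p(M_\varepsilon).$$

A linear model has shell volume of order $\varepsilon$. A curved model can leave the origin and then graze the unit sphere, which gives a larger volume and a heavier tail.

**Proposition 2.** *Let $0<\lambda<1$. If $V_p(\varepsilon)\lesssim\varepsilon^\lambda$, then $P_p(t)\lesssim\mathbb P(\chi^2_{p+1-\lambda}>t)$. The same holds with both inequalities reversed.*

*Proof.* It suffices to treat $u=\sqrt t\ge4$, where the $\chi^2$ tail is comparable to $u^{p-\lambda-1}e^{-u^2/2}$. Write $k=um$. By (1), $q>t$ exactly when some nonzero $x\in m(\mathbb R^p)$ satisfies

$$z\cdot x/|x|>u\cosh(\log|x|).\tag{2}$$

*Upper bound.* Let $v\ge1$, and suppose that $z\cdot\theta>v$ for some $\theta$ in a spherical cap of radius $1/v$. Then $r=|z|>v$, and the angle between $z$ and the centre of the cap is at most $(1+\sqrt{r^2-v^2})/v$. In polar coordinates, this event has probability

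$$\lesssim\int_v^\infty (r/v)^{d-1}\big(1+\sqrt{r^2-v^2}\big)^{d-1}e^{-r^2/2}\,dr\lesssim v^{-1}e^{-v^2/2}.$$

For $i\ge1$, let $\Theta_i$ be the set of directions of points $x\in m(\mathbb R^p)$ with $i-1\le u\big|\log|x|\big|<i$. We have $\mathcal H^p(\Theta_i)\lesssim(i/u)^\lambda$. This follows from the hypothesis when $i\le u/4$, and from Lemma A1 otherwise.

For these points the threshold in (2) is at least $v_i=u+(i-1)^2/(2u)$. By Lemma A1, the number of caps of radius $1/v_i$ needed to cover $\Theta_i$ is

$$\lesssim v_i^p(i/u)^\lambda+v_i^{p-1}\lesssim i^{2p+1}u^{p-\lambda}.$$

Since $v_i^2\ge u^2+(i-1)^2$, summing over caps and over $i$ gives the upper bound.

*Lower bound.* Choose $m$ with $\mathcal H^p(M_{1/u})\gtrsim u^{-\lambda}$. By Lemma A1, $M_{1/u}$ contains $\gtrsim u^{p-\lambda}$ points that are $4/u$-separated. Their directions $\theta$ are $2/u$-separated, and their thresholds in (2) are at most $u+1/u$. Consider the events

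$$\{z\cdot\theta>u+1/u,\quad |z-(z\cdot\theta)\theta|<1\}.$$

They are disjoint, because each forces the angle between $z$ and $\theta$ below $1/u$. Each implies $q>t$ and has probability $\gtrsim u^{-1}e^{-u^2/2}$. ∎

To prove Theorem 1 we must therefore show that the exponents of $V_p$ are

$$\lambda_1=\tfrac13,\qquad\lambda_2=\tfrac7{12},\qquad\lambda_p=\tfrac34\quad(p\ge3).$$

## 3 Solution with one parameter or one quadratic shape

### 3.1 The exact distribution

Measure $c$ from its true value, and suppose that

$$k(c)=\sum_\alpha c_\alpha\bar l_\alpha+Q(c)\,\bar n,$$

where $Q\neq0$ is a quadratic form of any signature and $\bar l_1,\dots,\bar l_p,\bar n$ are linearly independent. This includes the generic fit of one real or one complex coefficient, with any number of additional linear coefficients.

Choose orthonormal coordinates on the span of these vectors, with the last axis along $\bar n$. After a rotation of the other axes, the model is the graph of

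$$\omega(x)=b\cdot x+\tfrac12\sum_i\kappa_ix_i^2,\qquad x\in\mathbb R^p.$$

Let $I=\{s:1-s\kappa_i>0\text{ for all }i\}$, and put

$$s_t(x)=\frac{|x|^2+\omega(x)^2-t}{\sum_i\kappa_ix_i^2},\qquad \mathcal J(x,s)=\Big(1+\sum_i\frac{(\partial_i\omega)^2}{1-s\kappa_i}\Big)\prod_i(1-s\kappa_i).$$

**Theorem 3.** *The PLR has density*

$$p_q(t)=\frac{e^{-t/2}}{(2\pi)^{(p+1)/2}}\int_{\{x:\,s_t(x)\in I\}}\frac{\mathcal J(x,s_t(x))}{|\sum_i\kappa_ix_i^2|}\;e^{-s_t(x)^2(1+|\nabla\omega|^2)/2}\,dx.\tag{3}$$

The proof uses normal coordinates, as in [10, 12]. The condition $s\in I$ is the known global optimality condition for one quadratic constraint [17].

*Proof.* Components of $z$ orthogonal to the span do not affect $q$. Write the remaining components as

$$z=\big(x-s\nabla\omega(x),\ \omega(x)+s\big),\qquad(x,s)\in\mathbb R^p\times I.\tag{4}$$

Almost every $z=(X,Y)$ has exactly one such representation. Indeed, the first $p$ equations give $x_i(s)=(X_i+sb_i)/(1-s\kappa_i)$, and

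$$\frac{d}{ds}\big[\omega(x(s))+s\big]=1+\sum_i\frac{(b_i+\kappa_iX_i)^2}{(1-s\kappa_i)^3}.$$

This derivative is at least one. For almost every $X$ it is not integrable at any finite endpoint of $I$. Hence $\omega(x(s))+s$ increases from $-\infty$ to $\infty$ and equals $Y$ once.

The Jacobian of (4) is $\mathcal J$. For any $x'$, expanding the squares gives

$$|z-(x',\omega(x'))|^2-|z-(x,\omega(x))|^2=\sum_i(1-s\kappa_i)(x_i'-x_i)^2+(\omega(x')-\omega(x))^2\ge0.$$

So $x$ is the global best fit. Taking $x'=0$ yields

$$q=|x|^2+\omega(x)^2-s\sum_i\kappa_ix_i^2,\qquad |z|^2=q+s^2(1+|\nabla\omega|^2).$$

Since $q$ is affine in $s$, changing variable from $s$ to $q$ gives (3). ∎

Now take the multi-bin "linear plus quadratic" case of [1], with $k=(c-c_{\rm true})\bar l+(c^2-c_{\rm true}^2)\bar n$. Let $\bar L=|\bar l|$, $\bar N=|\bar n|$ and $\rho=\bar l\cdot\bar n/(\bar L\bar N)$, where $|\rho|<1$. The parallel case is solved in [1]. We have

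$$\omega=bx+\tfrac12\kappa x^2,\qquad b=\frac{\rho\bar L+2\bar Nc_{\rm true}}{\bar L\sqrt{1-\rho^2}},\qquad\kappa=\frac{2\bar N}{\bar L^2(1-\rho^2)},$$

and (3) becomes

$$p_q(t)=\frac{e^{-t/2}}{2\pi\kappa}\int_{\omega^2<t}\frac{t-\omega^2+x^2\omega'^2}{x^4}\exp\Big[-\frac{(1+\omega'^2)(x^2+\omega^2-t)^2}{2\kappa^2x^4}\Big]dx.\tag{5}$$

The limits of integration are roots of quadratics.

The $p$-value is also a single integral. Put $r=\sqrt{1+\omega'^2}$. The tangential and normal components of (4) are $(x+\omega\omega')/r$ and $sr-\kappa x^2/(2r)$, and $\mathcal J=r^2-\kappa s$. Integrating over $s<\min(1/\kappa,s_t(x))$ gives

$$\mathbb P(q>t)=\int_{\mathbb R}\varphi\Big(\frac{x+\omega\omega'}{r}\Big)\Big[\Big(r-\frac{\kappa^2x^2}{2r^3}\Big)\Phi(v)+\frac{\kappa}{r^2}\varphi(v)\Big]dx,\tag{6}$$

where $\varphi$ and $\Phi$ are the standard normal density and distribution function, and

$$v=\frac r\kappa\Big(1-\frac{(t-\omega^2)_+}{x^2}\Big)-\frac{\kappa x^2}{2r}.$$

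### 3.2 The worst case

The next lemma holds for every $p$.

**Lemma 4.** *Let $m$ be a model, $F=|m|^2-1$ and $T=\|F\|\lesssim1$. On the ball of radius two, every singular value of $Dm$ is $O(T^{1/4})$, and the smallest is $O(T^{1/3})$.*

*Proof.* Along a unit-speed line through the given point, write $m=m_0+sa+s^2b$ and $F=\sum f_is^i$. Then

$$f_0=|m_0|^2-1,\quad f_1=2m_0\cdot a,\quad f_2=|a|^2+2m_0\cdot b,\quad f_3=2a\cdot b,\quad f_4=|b|^2,$$

and all of these are $O(T)$. Hence $|b|\lesssim T^{1/2}$ and $|a|^2\lesssim T^{1/2}$, which proves the first claim.

Now choose the line to pass through a zero of $m$, and suppose that $\eta=T/|a|^3$ is small. Rescale $s$ so that $|a|=1$. Since originally $|a|\lesssim1$, the new coefficients $f_0,\dots,f_3$ are $O(\eta)$. At the zero, $m_0+sa+s^2b=0$. Taking scalar products with $2m_0$ and $2a$ gives

$$2(1+f_0)+sf_1+s^2(f_2-1)=0,\qquad f_1+2s+s^2f_3=0.$$

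The first equation forces $s^2=2+O(\eta)$, which contradicts the second. So $|a|^3\lesssim T$. ∎

For $p=1$ and $m\not\equiv0$, the set $\{|F|\le\varepsilon\}$ consists of at most four compact intervals. Rescale each to $[-1,1]$ and apply Lemma 4. This gives $V_1(\varepsilon)\lesssim\varepsilon^{1/3}$.

### 3.3 An example

The model $m(y)=(1-y^2,\sqrt2\,y(1-y))$ vanishes at $y=1$ and has $F=-4y^3+3y^4$. Since $m'(0)\ne0$, we get $V_1(\varepsilon)\gtrsim\varepsilon^{1/3}$. Geometrically, the true point is the centre of curvature of another point on the parabola. This proves Theorem 1 for $p=1$.

## 4 Solution with two or three parameters

**Proposition 5.** *If $p\in\{2,3\}$ and $0<\lambda<\lambda_p$, then $V_p(\varepsilon)\lesssim\varepsilon^\lambda$.*

### 4.1 Reduction to an extremal scale

We use a variant of Wolff's "two ends" reduction [18]. Fix $0<\delta<\lambda_p-\lambda$. For a model $m$, put

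$$F=|m|^2-1,\qquad S(\varepsilon)=\{|F|\le\varepsilon\},\qquad J=|{\wedge^p}Dm|,\qquad\mathcal A(E)=\int_EJ\,dc.$$

Note that $\min F=-1$. A point has a bounded number of isolated preimages under $m$, so the area formula shows that $\mathcal A(E)$ is comparable to $\mathcal H^p(m(E))$. In particular, Lemma A1 gives $\mathcal A(S(C))\lesssim1$ for each fixed $C$.

Let $B$ be an ellipsoid, $0<\varepsilon\le1$ and $w=\mathcal A(S(\varepsilon)\cap B)$. Call $(m,\varepsilon,B)$ **extremal** if

$$\mathcal A(S(\varepsilon')\cap B')\le2\,(\varepsilon'/\varepsilon)^\lambda\,(|B'|/|B|)^\delta\,w\tag{7}$$

for all $\varepsilon'\in[\varepsilon,1]$ and all ellipsoids $B'$.

**Lemma 6.** *Every extremal triple satisfies $w\lesssim\varepsilon^\lambda$.*

*Proof of Proposition 5 from Lemma 6.* In this proof, exponents denoted by $C$ depend only on $p$. Call a model $R$-tame if its coefficients are bounded by $R$ and $|m(c)|>2$ for $|c|>R$.

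For each $\varepsilon_0>0$ there is an $R$ with the following property: for every model $m$, the part of its image in the ball of radius two lies within $\varepsilon_0$ of the image of some $R$-tame model. To see this, fix a finite $\varepsilon_0/3$-net of that ball. Classify models by the net points within $\varepsilon_0/3$ of their image. There are finitely many classes. Choose a representative of each, with its zero at $c=0$, and perturb its quadratic part slightly so that this part vanishes only at $0$. The resulting finite family is $R$-tame for some $R$ and has the required property.

The infimum of such $R$ is a semialgebraic function of $\varepsilon_0$. We may therefore take $R=\varepsilon_0^{-C}$ for small $\varepsilon_0$. The $\varepsilon_0$-shell of any model lies within $\varepsilon_0$ of the $5\varepsilon_0$-shell of its tame approximation. By Lemma A1, it suffices to bound $\mathcal A(S(5\varepsilon_0))$ for tame models, at the cost of an additive $O(\varepsilon_0)$.

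For a tame model, $J\le\varepsilon_0^{-C}$ on $S(1)$. Hence

$$\Psi=\sup_{5\varepsilon_0\le\varepsilon\le1,\ B}\ \mathcal A(S(\varepsilon)\cap B)\,\varepsilon^{-\lambda}|B|^{-\delta}$$

is finite. A pair $(\varepsilon,B)$ attaining at least $\Psi/2$ is extremal. By Lemma 6 and the bound on $J$,

$$w\varepsilon^{-\lambda}\lesssim\min(1,\varepsilon_0^{-C}|B|)\le(\varepsilon_0^{-C}|B|)^\delta.$$

Thus $\Psi\lesssim\varepsilon_0^{-C\delta}$. Taking $B$ to be the ball of radius $R$ in the definition of $\Psi$ gives $\mathcal A(S(5\varepsilon_0))\lesssim\varepsilon_0^{\lambda-C\delta}$. Since $\lambda<\lambda_p$ and the small number $\delta$ are arbitrary, the proposition follows. ∎

### 4.2 The limiting configuration

Sections 4.2–4.5 prove Lemma 6. Suppose that a sequence of extremal triples has $w/\varepsilon^\lambda\to\infty$. Then $\varepsilon\to0$. We omit the sequence index, pass to subsequences freely, and let constants depend on the sequence.

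By an affine change of $c$, take $B$ to be the closed unit ball. The probability measures $w^{-1}\mathcal A|_{S(\varepsilon)\cap B}$ converge weakly. Let $X$ be the support of the limit.

A slab of width $r$ in $B$ lies in an ellipsoid of volume $O(r)$. By (7), the limit gives no mass to any hyperplane. This yields two facts.

- **(X1)** No nonempty relatively open subset of $X$ is contained in finitely many hyperplanes.
- **(X2)** If $U$ is a fixed neighbourhood of a point of $X$, then $w\lesssim\mathcal A(S(\varepsilon)\cap U)$.

We always take $U$ to be a small ball inside $2B$. We also need a consequence of Bézout's theorem.

- **(X3)** Suppose that $0\ne\bar G\in\mathcal P_2$ vanishes on $X$. Then $\bar G$ is a quadratic, irreducible over $\mathbb C$. If $\bar H\in\mathcal P_j$ is not divisible by $\bar G$, there is a point $c_0\in X$ where $\nabla\bar G\neq0$ and the restriction of $\bar H$ to $\{\bar G=0\}$ vanishes to order at most $2j/3$. For $p=2$ the order can be taken to be zero.

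Irreducibility follows from (X1), and the critical points of $\bar G$ lie in a hyperplane. For $p=2$, the set $\{\bar G=\bar H=0\}$ is finite. For $p=3$ it is a complex curve of degree at most $2j$, counted with multiplicity. A component not contained in a plane has degree at least three, so its multiplicity is at most $2j/3$. The order of vanishing equals this multiplicity at all but finitely many of its points. Now (X1) supplies $c_0$.

Let $T=\|F\|$ and $F/T\to\bar F\ne0$. Since $\frac13+\frac{p-1}4\ge\lambda_p$, Lemma 4 gives

$$J\lesssim T^{\lambda_p}\ \text{ on }2B\qquad\text{if }T\lesssim1.\tag{8}$$

In particular $T\lesssim\varepsilon$ is impossible. So $\varepsilon/T\to0$, and $\bar F=0$ on $X$.

Fix an inner product on $\mathcal P_2$. By the singular value decomposition, after an orthogonal change of the target,

$$m=(\sigma_1g_1,\dots,\sigma_dg_d),\qquad\sigma_1\ge\sigma_2\ge\dots\ge0,$$

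where the $g_i\in\mathcal P_2$ are orthonormal and $g_i\to\bar g_i$. We may assume that each $\sigma_i$ is bounded or tends to infinity. There are three classes to exclude.

### 4.3 Class A: $\sigma_2\to\infty$

Both $\bar g_1$ and $\bar g_2$ vanish on $X$. By (X3) with $j=2$, we must have $p=3$, and their gradients are independent at some $c_0\in X$.

Choose a linear function $\zeta$ so that $(g_1,g_2,\zeta)$ are coordinates near $c_0$, with uniformly bounded derivatives of the inverse. On each plane $\zeta=\text{const}$, use $Y=(\sigma_1g_1,\sigma_2g_2)$ as coordinates. The corresponding slice of $S(\varepsilon)\cap U$ lies in the disc $|Y|\le2$. On this disc,

$$m=(Y,\psi(Y)),\qquad|D\psi|\lesssim1,\qquad|D^2\psi|\lesssim1/\sigma_2.$$

If the slice is nonempty, then also $|\psi|\lesssim1$. The Hessian of $F=|Y|^2+|\psi|^2-1$ is therefore eventually at least the identity.

The level curves of $F$ are then convex, with curvature at least $1/|\nabla F|$. Hence $\int_{F=s}|\nabla F|^{-1}\le2\pi$ for almost every $s$. By the coarea formula, the slice has $Y$-area at most $4\pi\varepsilon$, so its image under $m$ has area $O(\varepsilon)$.

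Lemma A2 and (X2) now give $w\lesssim\varepsilon$, a contradiction.

### 4.4 Class B: $\sigma_2$ is bounded and $\pm\bar F$ is not a square

Here $\sigma_1$ is bounded, since otherwise $\bar F$ would be a multiple of $\bar g_1^2$. Thus (8) applies. It suffices to find a neighbourhood $U$ of a point of $X$ with

$$|S(\varepsilon)\cap U|\lesssim(\varepsilon/T)^{3/4},\tag{9}$$

because then $w\lesssim T^{\lambda_p}(\varepsilon/T)^{3/4}\lesssim\varepsilon^{\lambda_p}$. At a point where $\nabla\bar F\ne0$, (9) holds even with exponent one. So assume that $\nabla\bar F=0$ on $X$.

We claim that $\bar F$ does not vanish on every line joining two points of $X$. Otherwise it would vanish on all chords of the real Zariski closure of $X$. By (X1) and analytic stratification, this closure contains an analytic arc lying in no hyperplane. Such an arc has nonzero curvature ($p=2$) or torsion ($p=3$) somewhere, so its chords fill an open set. This would force $\bar F=0$.

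Choose $c_0,c_1\in X$ on whose line $\bar F$ is not identically zero. Expand in homogeneous parts:

$$\bar F(c_1+\xi)=A_2(\xi)+A_3(\xi)+A_4(\xi),\qquad\Delta=A_3^2-4A_2A_4.$$

Both points are double zeros, so

$$\bar F(c_1+s(c_0-c_1))=A_2(c_0-c_1)\,s^2(1-s)^2.$$

Hence $A_2(c_0-c_1)\ne0$. By (X1), we can move $c_0$ within $X$ to avoid any finite set of hyperplanes while keeping this property.

Suppose that $\Delta\equiv0$. Then $4A_2\bar F=(2A_2+A_3)^2$. Move $c_0$ off the zero sets of the linear factors of $\bar F$. An irreducible factor of $\bar F$ vanishing at $c_0$ then has degree at least two and does not divide $A_2$. It must occur to an even power, which makes $\pm\bar F$ a square. This is excluded, so $\Delta$ is a nonzero sextic form.

The vectors at which $\Delta$ vanishes to order at least five do not span $\mathbb R^p$. In a basis of such vectors, $\Delta$ would have degree at most one in each variable, and hence total degree at most three. We may therefore choose $c_0$ so that $\Delta$ vanishes to order at most four at $\xi_0=c_0-c_1$.

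Near $c_0$ use the coordinates $c=c_1+\xi/y$, where $y$ is near $1$ and $\xi$ ranges over an affine hyperplane through $\xi_0$ that misses $0$. Then

$$y^4\bar F=A_2(\xi)y^2+A_3(\xi)y+A_4(\xi).$$

At $(1,\xi_0)$ this has a nondegenerate critical point in $y$. Its critical value is $-\Delta(\xi)/(4A_2(\xi))$, which vanishes to order at most four at $\xi_0$. Lemma A3, applied to $y^4F/T$ with $\theta=1$, gives (9).

### 4.5 Class C: $\sigma_2$ is bounded and $\bar F=\pm\bar G^2$

By (X3), $\bar G$ is an irreducible quadratic. Let $W$ be a complement of $\bar G\mathcal P_2$ in $\mathcal P_4$. The map $(G,H)\mapsto\pm G^2+H$ on $\mathcal P_2\times W$ is a local diffeomorphism at $(\bar G,0)$. With $N=\sqrt T$, we can therefore write

$$F=\pm N^2G^2+H,\qquad G\to\bar G,\qquad H\in W,\qquad\|H\|=o(N^2).\tag{10}$$

Moreover $\|H\|\lesssim1$. This is clear if $N$ is bounded. Otherwise it follows from $F=\sigma_1^2g_1^2+O(1)$, because the local inverse is Lipschitz. Also $H\ne0$, since $\min F=-1$.

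Let $H/\|H\|\to\bar H\in W$. By (X3), choose $c_0\in X$ where the quadric is smooth and $\bar H$ vanishes on it to order at most two. Use coordinates $(y,\xi)$ near $c_0$ with $y=G$, and put $\theta=\|H\|/N^2$. Then

$$F/N^2=\pm y^2+\theta H/\|H\|.$$

The critical point in $y$ is $O(\theta)$, together with its $\xi$-derivatives. So the critical value divided by $\theta$ converges smoothly to $\bar H|_{\bar G=0}$, and Lemma A3 applies.

Put $h=\max(\|H\|,\varepsilon)$ and $\eta=C_0\sqrt h/N$, with $C_0$ so large that $|G|\le\eta$ on $S(\varepsilon)\cap U$. Note that $\eta\to0$. Let $J^*$ be the supremum of $J$ on $U\cap\{|G|\le\eta\}$. Lemma A3 and (X2) give

$$w\lesssim J^*\,\frac{\sqrt\varepsilon}{N}\Big(\frac\varepsilon h\Big)^{1/4}\lesssim J^*\eta\,(\varepsilon/h)^{3/4}.\tag{11}$$

Since $|F|\lesssim1$ on $2B\cap\{|G|\le\eta\}$, Lemma A4 applied to $\wedge^pDm$ gives $J^*\eta\lesssim1$. If $h$ is bounded below, (11) is already a contradiction. So assume that $h\to0$. We consider the affine types of $\bar G$ in turn.

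**Ellipses and ellipsoids.** If the quadratic part of $\bar G$ is definite, then $N^2G^2$ dominates $H$ outside a fixed ball. With the minus sign in (10), $F$ is unbounded below. With the plus sign, $F\ge-O(h)$ everywhere. Both contradict $\min F=-1$.

**Hyperbolas ($p=2$).** After a convergent affine change of coordinates and a bounded rescaling of $N$, we have $G=xy-1$. Write

$$m=a_0+a_1x+a_2x^2+b_1y+b_2y^2+v(xy-1).$$

On $y=1/x$, the Laurent polynomial $|m|^2-1$ has coefficients $O(h)$. In particular all $a_i$ and $b_i$ are bounded. The coefficients of $x^4$ and $x^2$ are $|a_2|^2$ and $|a_1|^2+2a_0\cdot a_2$, and similarly for the negative powers. Therefore

$$|a_2|,|b_2|\lesssim h^{1/2},\qquad|a_1|,|b_1|\lesssim h^{1/4}.$$

The quartic part of $F$ at $(1,1)$ is $|a_2+b_2+v|^2\lesssim N^2$, so $|v|\lesssim N$. On $U$ we obtain

$$|Dm|\lesssim N+h^{1/4},\qquad|x\partial_xm-y\partial_ym|\lesssim h^{1/4}.$$

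If $N\ge h^{1/4}$, these bounds give $J\lesssim Nh^{1/4}$. Otherwise Lemma 4 bounds the smaller singular value by $O(N^{2/3})$, so

$$J\lesssim h^{1/4}N^{2/3}=Nh^{1/12}(h/N^2)^{1/6}.$$

In both cases $J^*\lesssim Nh^{1/12}$. Then (11) gives $w\lesssim h^{7/12}(\varepsilon/h)^{3/4}\le\varepsilon^{7/12}$, a contradiction.

**All other quadrics.** We show that the volume grows faster than (7) permits. Put $\bar G$ in affine normal form by a fixed change of coordinates. For $K\ge1$, define a linear map $\Lambda$ and a number $\tau$ as follows.

| $\bar G$ | $\Lambda$ | $\tau$ | $K^2\det\Lambda/\tau$ |
|---|---|---|---|
| parabola $x_2-x_1^2$ | $\mathrm{diag}(\sqrt K,K)$ | $K$ | $K^{5/2}$ |
| cylinder, independent of $x_3$ | $\mathrm{diag}(1,1,K)$ | $1$ | $K^3$ |
| paraboloid $x_3-x_1^2\pm x_2^2$ | $\mathrm{diag}(\sqrt K,\sqrt K,K)$ | $K$ | $K^3$ |
| hyperboloid or cone | $K\cdot\mathrm{Id}$ | $K^2$ | $K^3$ |

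The last column is always at least $K^{4\lambda_p}$.

In the first three rows, $\tau^{-1}\bar G\circ\Lambda=\bar G$, and we set $G_\infty=\bar G$. In the last row, $\tau^{-1}\bar G\circ\Lambda$ tends as $K\to\infty$ to an indefinite form $G_\infty$ of rank three. In every case $G_\infty$ is irreducible and has a smooth real zero. Fix a ball $D$, centred at the origin, whose interior contains such a zero and $U$.

Take $K$ large and fixed, and then go far along the sequence. Let

$$\Omega=\Lambda D\cap\{|G|\le K^2\eta\}\ \supset\ U\cap\{|G|\le\eta\}.$$

Apply Lemma A4 to the quadratic $\tau^{-1}G\circ\Lambda$, the width $K^2\eta/\tau$ and the polynomial $(\wedge^pDm)\circ\Lambda$. Together with (11), it gives

$$\mathcal A(\Omega)\gtrsim\frac{K^2\det\Lambda}{\tau}\,\eta J^*\gtrsim K^{4\lambda_p}(h/\varepsilon)^{3/4}\,w.$$

On the other hand, (10) gives $|F|\le CK^4h$ on $\Omega$, and eventually $\varepsilon\le CK^4h\le1$. Since $\det\Lambda\le K^3$, extremality yields

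$$\mathcal A(\Omega)\lesssim K^{4\lambda+3\delta}(h/\varepsilon)^\lambda\,w.$$

The constants in both bounds are independent of $K$. Since $h\ge\varepsilon$, $\lambda<3/4$ and $4\lambda+3\delta<4\lambda_p$, they are incompatible for large $K$. This proves Lemma 6. ∎

### 4.6 An example

For $p=2$, take

$$m(x,y)=\big(1-x^2-y^2,\ \sqrt2\,x,\ \sqrt2\,y(1-y)\big).$$

This model vanishes at $(0,1)$, is an immersion at $(0,0)$, and has

$$F=(x^2+y^2)^2-4y^3+2y^4.$$

Thus $F=O(\varepsilon)$ on the box $|x|\le\varepsilon^{1/4}$, $|y|\le\varepsilon^{1/3}$, and $V_2(\varepsilon)\gtrsim\varepsilon^{7/12}$. This proves Theorem 1 for $p=2$.

## 5 Solution with any number of parameters

For $p>3$ and $y\in\mathbb R^{p-3}$, consider the three-dimensional subspace

$$E_y=\{c:c_{3+i}=y_ic_3\text{ for }1\le i\le p-3\}.$$

Translate $c$ so that $m(0)=0$. Each restriction $m|_{E_y}$ is then a three-parameter model. The subspaces cover $\{c_3\ne0\}$, and the image of $\{c_3=0\}$ has zero $\mathcal H^p$-measure. Lemma A2 and Proposition 5 give

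$$V_p(\varepsilon)\lesssim V_3(\varepsilon)\lesssim\varepsilon^\lambda\qquad\text{for every }\lambda<3/4.$$

### 5.1 An example

For $p\ge3$, write $c=(x,y)\in\mathbb R^{p-1}\times\mathbb R$ and take

$$m(x,y)=\tfrac2{\sqrt3}\big(x,\ \sqrt2\,yx,\ |x|^2+y^2-1\big).$$

This model vanishes at $(0,1)$ and is an immersion wherever $x\ne0$. With $r=|x|^2-\frac12$,

$$F=\tfrac43\big(r^2+4ry^2+y^4\big).$$

Hence $F=O(\varepsilon)$ when $|r|\le\varepsilon^{1/2}$ and $|y|\le\varepsilon^{1/4}$, so $V_p(\varepsilon)\gtrsim\varepsilon^{3/4}$. By Proposition 2, the proof of Theorem 1 is complete. ∎

## 6 Summary & Conclusion

Equations (5) and (6) give the density and $p$-value for one coefficient with linear and quadratic terms. Equation (3) extends the density to any number of coefficients with a common second-order shape.

For unrestricted quadratic fits, Theorem 1 shows that the true rejection probability can exceed the Wilks value by a factor growing like $t^{1/3}$ for $p=1$, $t^{5/24}$ for $p=2$, and $t^{1/8}$ for $p\ge3$. No larger powers are possible. Consequently the smallest threshold valid at level $\alpha$ for all fits is

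$$2\log\tfrac1\alpha+(\nu_p-2+o(1))\log\log\tfrac1\alpha\qquad(\alpha\to0).$$

The examples attaining these powers have a fixed shape, with an overall scale proportional to $\sqrt t$.

Several questions remain open:

- For $p\ge2$, we have not proved the upper bound at the endpoint $\nu=\nu_p$.
- The constants in Theorem 1 are not explicit, so it does not supply a numerical 95% threshold.
- For a given fit with several independent second-order shapes, we bound the distribution but do not compute it.

## Appendix A: Auxiliary estimates

We use standard properties of semialgebraic sets [19]. Projections, closures and suitable choice functions are semialgebraic. Their complexity, and their number of connected components, are bounded in terms of the original complexity. Semialgebraic sets have finite analytic stratifications, and semialgebraic functions of one variable grow at most polynomially.

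In Lemmas A1 and A2, all sets and families are semialgebraic of bounded complexity, and the sets lie in a fixed ball of $\mathbb R^d$.

**Lemma A1** (Vitushkin-type bound; see [13]). *Let $\dim A\le p$, and let $\mathcal N(r)$ be the number of balls of radius $r\le1$ needed to cover $A$. Then*

$$\mathcal H^p(A)\lesssim r^p\mathcal N(r)\lesssim\mathcal H^p(A)+r.$$

*In particular, $\mathcal H^p(A)\lesssim1$.*

*Proof.* Generic flats of codimension $p$ meet $A$ in boundedly many points. By Crofton's formula, a ball of radius $r$ therefore contains measure $O(r^p)$. This gives the first inequality.

For the second, replace $A$ by its closure and take a randomly shifted grid of mesh $r$. For each cube meeting $A$, choose a face of least dimension that meets $A$. This face contains a whole component of the intersection of $A$ with the flat it spans, and each component is selected by boundedly many cubes.

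Flats of codimension below $p$ contribute $O(r^{1-p})$ components. Those of codimension above $p$ almost surely miss $A$. Those of codimension $p$ contribute $O(r^{-p}\mathcal H^p(A))$ points on average, by the area formula for coordinate projections. ∎

**Lemma A2.** *If $(A_y)_{y\in\mathbb R^i}$ is a family with $\dim A_y\le j$, then*

$$\mathcal H^{i+j}\Big(\bigcup_yA_y\Big)\lesssim\sup_y\mathcal H^j(A_y).$$

*Proof.* We follow a curve of nearly minimal gradient, an idea of Kurdyka [20]. By induction it suffices to treat $i=1$.

On the union $A$, choose a semialgebraic function $f$ with $x\in A_{f(x)}$. After removing a set of dimension at most $j$, we may assume that $A$ is a $C^1$ manifold of dimension $j+1$, that $f$ is $C^1$, and that $\nabla f\ne0$.

Restrict to $A^r=\{|\nabla f|\ge r\}$. Let $\phi(y)$ be the infimum of $|\nabla f|$ on the fibre of $A^r$ over $y$. Choose semialgebraically a point $\gamma(y)$ in that fibre with $|\nabla f(\gamma(y))|\le2\phi(y)$. Differentiating $f(\gamma(y))=y$ gives $1/\phi\le2|\gamma'|$ almost everywhere. By the coarea formula,

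$$\mathcal H^{j+1}(A^r)\le\int_{f(A^r)}\frac{\mathcal H^j(A_y)}{\phi(y)}\,dy\le2\,\mathrm{length}(\gamma)\,\sup_y\mathcal H^j(A_y).$$

The curve $\gamma$ is injective and has bounded complexity, so its length is bounded by Lemma A1. Let $r\to0$. ∎

**Lemma A3.** *Let $f_n(y,\xi)\to f(y,\xi)$ in $C^\infty$ near a point $(y_0,\xi_0)$ at which $\partial_yf=0\ne\partial_y^2f$. Let $g_n(\xi)$ be the nearby critical value of $f_n(\cdot,\xi)$. Suppose that, for some $\theta_n>0$, the functions $g_n/\theta_n$ converge in $C^\infty$ to a function vanishing to order at most four at $\xi_0$. Then on a fixed neighbourhood, for large $n$ and all $\varepsilon>0$,*

$$|\{|f_n|\le\varepsilon\}|\lesssim\varepsilon^{1/2}\min\big(1,(\varepsilon/\theta_n)^{1/4}\big).$$

*Proof.* The Morse lemma with parameters gives $f_n=g_n(\xi)\pm\tilde y^2$, with $\partial\tilde y/\partial y$ bounded above and below. Each $y$-section therefore has length $O(\varepsilon/\sqrt{\varepsilon+|g_n|})$.

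If $|g^{(j)}|\ge1$ on an interval and $j\ge1$, then $|\{|g|\le s\}|\le C_js^{1/j}$ there [15]. Applying this along a suitable direction gives

$$|\{|g_n|\le s\}|\lesssim\min(1,(s/\theta_n)^{1/4}).$$

This bound is immediate if the order of vanishing is zero. Now sum over $\{|g_n|\le\varepsilon\}$ and the sets $\{2^{i-1}\varepsilon<|g_n|\le2^i\varepsilon\}$ for $i\ge1$. The sum converges because $\sum_i2^{-i/2}2^{i/4}<\infty$. ∎

**Lemma A4.** *Let $G_\infty$ be an irreducible quadratic with a smooth real zero in the interior of a ball $D$. For all $G\in\mathcal P_2$ close enough to $G_\infty$, all small $\eta>0$, and all vector-valued polynomials $P$ of degree at most three,*

$$\eta\sup_{D\cap\{|G|\le\eta\}}|P|\lesssim\int_{D\cap\{|G|\le\eta\}}|P|.$$

*Proof.* It suffices to treat scalar $P$. Fix a complement $W'$ of $G_\infty\mathcal P_1$ in $\mathcal P_3$. For $G$ near $G_\infty$ we can write

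$$P=P_0+(G/\eta)P_1,\qquad P_0\in W',\quad P_1\in\mathcal P_1.$$

Normalise so that $\|P_0\|+\|P_1\|=1$. The supremum in the statement is then $O(1)$.

If the lemma fails, there is a sequence with $G\to G_\infty$, $\eta\to0$, $P_i\to\bar P_i$ and $\eta^{-1}\int|P|\to0$. Use $s=G/\eta$ as a coordinate near the smooth zero. In the limit, $\bar P_0+s\bar P_1=0$ for all $|s|\le1$ on an open piece of the quadric. Both $\bar P_i$ are therefore divisible by $G_\infty$. This forces both to vanish, contradicting the normalisation. ∎
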